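# Bickel–Rosenblatt bands in supersmooth deconvolution: two integral tests and sharp lower bounds on the width

Claude

*Autonomous unpublished manuscript*

**Summary.** Bissantz, Dümbgen, Holzmann and Munk obtained confidence bands in ordinary smooth deconvolution from a Gumbel limit for the maximal deviation of the kernel estimator. They conjectured that supersmooth errors behave differently. We determine how far their limit theorem extends for kernels of fixed shape, when the error characteristic function behaves like $e^{-V}$ with $V$ real, smooth and of power-like growth. A band-limited kernel with a Gumbel limit exists if and only if $\int^\infty V(t)t^{-3}dt<\infty$. This covers every symmetric stable law except the normal law. For arbitrary kernels the criterion is $\int^\infty t\{t^2+V(t)\}^{-1}dt=\infty$. It admits normal errors, but at a price that we compute. Suppose that the centring constant is asymptotic to $\{2\gamma\log(1/h)\}^{1/2}$ with $\gamma>0$; the ordinary smooth theorem has $\gamma=1$. Then, for some density of smoothness $s$, the resulting bands must have width at least $(\log n)^{-(s/\lambda)\min\{1,(2-\lambda)/(2\gamma)\}+o(1)}$ for errors of order $\lambda<2$, and at least $(\log\log n)^{-s/(2\gamma)+o(1)}$ for normal errors. Both bounds are attained, the first whenever $\gamma>1-\lambda$.

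*Keywords:* Confidence band; Deconvolution; Flat top kernel; Gumbel distribution; Integral test; Lower bound; Supersmooth errors

## 1. Introduction

A limit theorem for the maximal deviation of a curve estimator gives confidence bands with explicit critical values. Bickel and Rosenblatt (1973) proved such a theorem for kernel density estimators, and Bissantz *et al.* (2007) carried it over to observations with measurement error. We ask for which error distributions a theorem of this form can hold, and what it costs.

To fix the model, let $X_i=Z_i+\varepsilon_i$, $i=1,\dots,n$, be independent and identically distributed. The error $\varepsilon_i$ is independent of $Z_i$ and has known density $\psi$. The $Z_i$ have density $f$, so the $X_i$ have density $g=f*\psi$. Write $\Phi_f(t)=\int e^{itx}f(x)\,dx$, and let $\hat\Phi_n$ be the empirical characteristic function. For a kernel $k$ with $\varphi=\Phi_k$ and a bandwidth $h$, the estimator of Stefanski and Carroll (1990) is

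$$\hat f_n(x)=\frac1{2\pi}\int e^{-itx}a_h(t)\hat\Phi_n(t)\,dt,\qquad a_h(t)=\frac{\varphi(ht)}{\Phi_\psi(t)} .$$

Put

$$\sigma_h^2=\frac1{2\pi}\int|a_h(t)|^2dt,\qquad M_n=\sup_{0\le x\le1}\frac{n^{1/2}|\hat f_n(x)-E\hat f_n(x)|}{\sigma_h\,g(x)^{1/2}}. \tag{1}$$

For polynomially decaying $\Phi_\psi$, under regularity conditions, Bissantz *et al.* (2007) showed that $M_n$ is asymptotically Gumbel with centring of size $\{2\log(1/h)\}^{1/2}$. In their section 2 they conjectured that the limit may be different for supersmooth errors.

Later work supports the conjecture for kernels whose transform behaves like a power at the edge of its support. With such kernels, van Es and Gugushvili (2008) obtained a Rayleigh limit for the unweighted supremum when $\Phi_\psi$ decays like a normal characteristic function. For stable errors of order $\lambda$ and the sinc kernel, van Es and Uh (2004) found that the pointwise variance ceases to be proportional to $g(x)$ at $\lambda=1$, the 'Cauchy boundary'; see also van Es and Uh (2005). Bands that avoid a limit theorem were constructed from concentration inequalities by Lounici and Nickl (2011) and from the multiplier bootstrap by Kato and Sasaki (2018).

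We show that the Cauchy boundary depends on the kernel, and we find the boundaries that no kernel can cross. Section 2 states the assumptions. Section 3 gives a Gumbel limit with explicit constants and the associated bands. For the kernel in the simulations of Bissantz *et al.* (2007) this limit holds exactly when $\lambda<3/2$, and one other kernel serves all $\lambda<2$ at once. Section 4 contains the main results: two necessary and sufficient integral tests, and sharp lower bounds on the width. Proofs are in Appendix A.

## 2. The supersmooth deconvolution problem

*Assumption 1.* The function $\Phi_\psi$ has no zeros, and for large $t>0$

$$\Phi_\psi(t)=\{1+\eta(t)\}e^{-V(t)},\qquad \eta(t)=o(1/\log t).$$

Here $V$ is real and three times continuously differentiable, and $U(t)=tV'(t)$ is positive. The function $\ell(t)=tU'(t)/U(t)$ takes values in an interval $[\lambda_-,\lambda_+]\subset(0,\infty)$, and $t\ell'(t)$ is bounded.

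It follows that $U\asymp V$ and $t^{\lambda_-}\lesssim U(t)\lesssim t^{\lambda_+}$. The errors have *order* $\lambda$ if $\log V(t)/\log t\to\lambda$.

*Assumption 2.* The function $\varphi$ is real, even and continuous at 0, with $|\varphi|\le1=\varphi(0)$, and $a_h$ is integrable for every $h>0$.

By a kernel we always mean one that satisfies assumption 2 and does not depend on $h$ or $n$. It is *band limited* if $\varphi$ has compact support. It is *flat top* if $0\le\varphi\le1$ and $\varphi=1$ near 0.

A bandwidth sequence is *admissible* if $h\to0$ and $\log\sigma_h=O(\log n)$. This includes every sequence $h\to0$ for which the variance scale $\sigma_h^2/n$ stays bounded.

*Definition 1.* A kernel has the *Bickel–Rosenblatt (BR) property* if there are constants $c_h,d_h$, tending to $\infty$ as $h\to0$ and not depending on $f$, such that

$$P\{c_h(M_n-d_h)\le x\}\to\exp(-e^{-x}),\qquad x\in\mathbb R, \tag{2}$$

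for every $f$ with $g>0$ on $[0,1]$ and every admissible bandwidth sequence. It has *index* $\gamma$ if in addition $d_h^2/\{2\log(1/h)\}\to\gamma$.

Smoothness of $f$ is measured as in assumption 3(b) of Bissantz *et al.* (2007). For $s>0$, let $\mathcal F_s$ be the class of densities with $\int|\Phi_f(t)||t|^s dt<\infty$.

### 2.1. Example 1

Assumption 1 holds if $\Phi_\psi$ has no zeros and $\Phi_\psi(t)=Ct^{\nu}\exp(-at^\lambda)\{1+O(1/t)\}$ with $C,a,\lambda>0$. This includes the symmetric stable laws, the normal law ($\lambda=2$), and the Student and logistic laws ($\lambda=1$).

Orders above 2 also occur. For small $\epsilon>0$ take

$$\Phi_\psi(t)=(1-\epsilon)\int_1^2(1-|t|/a)_+\,da+\epsilon e^{-t^4}.$$

This is a characteristic function, because the inverse transform of the first term is at least $c/(1+x^2)$ and that of the second decays rapidly.

### 2.2. Example 2

For $p>0$ let $V(t)=\int_0^1|t|^{2-x}x^{p-1}dx$. As a mixture of stable exponents, $V$ defines an infinitely divisible law with $\Phi_\psi=e^{-V}$. Assumption 1 holds, and $V(t)\sim\Gamma(p)t^2/(\log t)^p$.

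## 3. Asymptotic confidence bands

For supersmooth errors and a rapidly decaying $\varphi$, the function $a_h$ has a sharp peak at a high frequency $\omega$. With $P(u)=-u\varphi'(u)/\varphi(u)$, the peak solves $P(h\omega)=U(\omega)$. We describe a kernel by the speed $\chi=d\log(h\omega)/d\log(1/h)$ at which the peak moves through the support of $\varphi$, regarded as a function of $y=\log\omega$.

*Assumption 3.* The kernel is flat top, and there are $\delta>0$ and a positive, continuously differentiable function $\chi$ on some interval $[y_0,\infty)$ with the following properties.

(a) The derivative of $\log\chi$ is bounded, $U(e^y)^{\delta-1}\le\chi(y)\le U(e^y)^{1-\delta}$, and $\int^\infty(1+\chi)^{-1}dy=\infty$.

(b) For some primitive $z$ of $\chi/(1+\chi)$ and all $y\ge y_0$, we have $\varphi(e^{z(y)})>0$ and $P(e^{z(y)})=U(e^y)$. Moreover $\varphi(u)=0$ for $u\ge e^{z(\infty)}$.

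For small $h$, let $y_h$ solve $y-z(y)=\log(1/h)$. Put $\omega_h=e^{y_h}$, $\chi_h=\chi(y_h)$ and

$$B_h=\Big\{\frac{\chi_h\,\omega_h}{U'(\omega_h)}\Big\}^{1/2}=\frac{\omega_h}{\{h\omega_hP'(h\omega_h)-\omega_hU'(\omega_h)\}^{1/2}}. \tag{3}$$

This is the width of the peak.

**Theorem 1.** Let assumption 1 hold.

(a) A kernel satisfying assumption 3 has the BR property if and only if $B_h\to\infty$. In that case expression (2) holds with

$$c_h=(2\log B_h)^{1/2},\qquad d_h=c_h+\frac{\log\{c_h/(2\pi^{1/2})\}}{c_h}.$$

(b) For such a kernel, $U(\omega_h)/(1+\chi_h)\lesssim\log\sigma_h\lesssim U(\omega_h)$ as $h\to0$.

(c) Every $\chi$ satisfying assumption 3(a) belongs to a kernel that satisfies assumptions 2 and 3 and has $\varphi\in C^3(\mathbb R)$. If $\int^\infty\chi\,dy<\infty$, then $\varphi$ can be taken to have support $[-1,1]$.

The centring contains a term in $\log c_h$, which is absent in the ordinary smooth case. The estimator oscillates much faster than its amplitude varies, so its maximum is that of a $\chi$-process with two degrees of freedom.

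**Corollary 1.** Let assumptions 1 and 3 hold, with $B_h\to\infty$. Let $f\in\mathcal F_s$ with $g>0$ on $[0,1]$, and let $\tilde g_n$ satisfy $\sup_{[0,1]}|\tilde g_n-g|=o_P(c_h^{-2})$. Choose $h$ such that $\sigma_h=n^{1/2}c_hh^s$. Then the band

$$\hat f_n(t)\pm n^{-1/2}\sigma_h\,\tilde g_n(t)^{1/2}(d_h+x/c_h),\qquad t\in[0,1], \tag{4}$$

contains $f$ with probability tending to $\exp(-e^{-x})$. Its width is of order $c_h^2h^s$, and $\log\sigma_h\sim\frac12\log n$.

### 3.1. Remark 1 (checking assumption 3)

Let a flat top kernel have support $[-1,1]$, with $\varphi$ positive and smooth to the left of 1. Put $Q(u)=uP'(u)/P(u)$. Suppose that, as $u\uparrow1$,

$$P\to\infty,\qquad Q\to\infty,\qquad Q'=O(Q^2),\qquad Q\le P^{1-2\delta}.$$

Define $z$ by $P(e^{z(y)})=U(e^y)$. Then $z'=\ell/Q$ and $\chi=\ell/(Q-\ell)$. The derivative of $\log\chi$ with respect to $y$ is $O(1+|Q'|/Q^2)$. Hence assumption 3 holds, with

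$$\omega_h\sim 1/h,\qquad B_h\asymp h^{-1}\{U(1/h)\,Q(h\omega_h)\}^{-1/2}.$$

### 3.2. Example 3

Bissantz *et al.* (2007, section 5.1) used the flat top kernel with

$$\varphi(u)=\exp\big[-b\,e^{-b/(u-c)^2}(1-u)^{-2}\big],\qquad c<u<1 .$$

Here $P\asymp(1-u)^{-3}$ and $Q\sim3/(1-u)$, so $B_h\asymp h^{-1}V(1/h)^{-2/3}$. This kernel therefore has the BR property if and only if $V(t)=o(t^{3/2})$. For Cauchy, Student and logistic errors its index is $1/3$.

### 3.3. Example 4

Let $\varphi=1$ on $[0,c]$, $\varphi=0$ on $[1,\infty)$, and

$$\varphi(u)=\exp\Big\{-\exp\Big(\frac1{1-u}-\frac1{u-c}\Big)\Big\},\qquad c<u<1 .$$

Now $Q\sim(1-u)^{-2}\sim(\log P)^2$, so $B_h\asymp h^{-1}V(1/h)^{-1/2}/\log(1/h)$. This one kernel has the BR property, with index $1-\lambda/2$, for all errors of order $\lambda<2$ that satisfy assumption 1.

In example 1 with $\lambda<2$, band (4) then has width of order $(\log n)^{-s/\lambda}\log\log n$. For comparison, $(\log n)^{-s/\lambda}$ is the minimax sup-norm rate over Hölder balls (Fan, 1991; Lounici and Nickl, 2011).

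## 4. Limits of the method

The necessary conditions and lower bounds in this section apply to every kernel satisfying assumption 2. The function $\varphi$ may be discontinuous, change sign or have unbounded support.

**Theorem 2.** Let assumption 1 hold.

(a) A band-limited kernel with the BR property exists if and only if

$$\int^\infty\frac{V(t)}{t^3}\,dt<\infty. \tag{5}$$

It can then be chosen flat top, with $\varphi\in C^3$ supported on $[-1,1]$.

(b) A kernel with the BR property exists if and only if

$$\int^\infty\frac{t}{t^2+V(t)}\,dt=\infty. \tag{6}$$

The kernels supplied by part (a) satisfy assumption 1 of Bissantz *et al.* (2007). In example 2, condition (5) holds exactly when $p>1$. The normal law satisfies condition (6) but not condition (5). For errors of order $\lambda>2$ no kernel has the BR property.

Giving up band limitation always costs resolution. If $\varphi$ is supported on $[-1,1]$, then $\log\sigma_h\le V(1/h)+O\{\log(1/h)\}$. So $1/h$ can be of order $V^{-1}(\log n)$ while $\sigma_h^2/n$ stays bounded. If the essential support is unbounded, then $\log\sigma_h\ge V(A/h)-O(1)$ for every $A$. Boundedness of $\sigma_h^2/n$ then forces $1/h=o\{V^{-1}(\log n)\}$.

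The next theorem gives the size of the loss. For $\gamma>0$ define

$$\rho_n(\gamma)=\begin{cases}(\log n)^{-\frac1\lambda\min\{1,\frac{2-\lambda}{2\gamma}\}}&\text{in case (I): the errors have order }\lambda\in(0,2),\\[3pt](\log\log n)^{-1/(2\gamma)}&\text{in case (II): }V(t)\asymp t^2 .\end{cases}$$

**Theorem 3.** Let assumption 1 hold, let $s>0$, and suppose that we are in case (I) or case (II).

(a) There is an $f\in\mathcal F_s$, with $g>0$ everywhere, for which the following holds. Let $k$ have the BR property, let $h\to0$ and $z_n\to\infty$, and put $v_n=z_nn^{-1/2}\sigma_h$. Suppose that the band $\hat f_n\pm v_ng^{1/2}$ contains $f$ on $[0,1]$ with probability bounded away from 0. If $k$ has index $\gamma>0$, then

$$v_n\ge\rho_n(\gamma)^{s+o(1)} .$$

In case (II), $v_n\ge(\log n)^{-o(1)}$ whether or not $k$ has an index.

(b) Let $\gamma>\max(0,1-\lambda)$ in case (I), or $\gamma>0$ in case (II). Then there is a flat top kernel of index $\gamma$ to which corollary 1 applies, and for which band (4) has width $\rho_n(\gamma)^{s+o(1)}$.

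Thus in case (I), $1-\lambda/2$ is the largest index that is compatible with the optimal exponent $s/\lambda$. Example 4 attains it.

Suppose that we insist on index 1, as in the ordinary smooth theorem. For Cauchy errors the best width is then $(\log n)^{-s/2+o(1)}$, in place of $(\log n)^{-s+o(1)}$. For normal errors it is $(\log\log n)^{-s/2+o(1)}$.

### 4.1. Remark 2 (scope)

Theorems 2 and 3 concern the statistic (1) and bands that are calibrated by it, for kernels of fixed shape. They do not restrict bootstrap or concentration bands, or filters whose shape changes with $n$. Assumption 1 excludes errors whose characteristic function has a non-trivial asymptotic phase. All statements are asymptotic, and we make no claim about the accuracy of expression (2) in moderate samples.

## Appendix A

The localization step in lemma 5 follows Bickel and Rosenblatt (1973). Viewing the estimator as an average over a random frequency goes back to van Es and Uh (2004). Lemma 3 is a form of Laplace's method for tilted densities; compare Balkema *et al.* (1993). Lemma 6 uses the fact that the mean of a tilted family moves at a speed governed by its variance. This is the idea behind Rosenbloom's (1962) treatment of Wiman–Valiron theory.

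### A.1. Notation and a necessary condition

Write $T=1/h$ and $\tau=\log T$. The letters $c,C$ denote positive constants that do not depend on $h$ or $n$, and $\|\cdot\|$ is the $L_2$-norm.

Redefine $U$ as a multiple of a power of $t$ on a bounded interval, so that $\lambda_-\le\ell\le\lambda_+$ on all of $(0,\infty)$. Change $V$ accordingly. Then $V$ is finite and increasing on $[0,\infty)$, and $|\Phi_\psi|\asymp e^{-V}$ there.

For large $t$ we have $V(2t)-V(t)\ge t^c$ and $V(Ct)\ge2V(t)$. Applying assumption 2 with smaller bandwidths shows that $|a_h|$ and $|a_h|^2$ have finite moments of all orders.

The density $\psi$, and hence $g$, is bounded and has bounded derivatives of all orders. Since $g\ge0$, we have $g'^2\le2g\|g''\|_\infty$. Thus $g^{1/2}$ is Lipschitz on $\mathbb R$.

For $b\in L_2(\mathbb R)$ and a two-sided Wiener process $W$, let

$$\check b(x)=(2\pi)^{-1/2}\int e^{-itx}b(t)\,dt,\qquad \Xi_b(x)=\int\check b(x-v)\,g(v)^{1/2}dW(v).$$

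Let $b_h$ be $a_h1_{(0,\infty)}$ divided by its $L_2$-norm, and put $K=2^{1/2}\operatorname{Re}\check b_h$. Then $\|K\|=1$ and $\hat f_n(x)=\sigma_hn^{-1}\sum_iK(x-X_i)$. Hence $M_n=\sup_{[0,1]}|Y_n|$, where

$$Y_n(x)=\{ng(x)\}^{-1/2}\sum_{i=1}^n\{K(x-X_i)-K*g(x)\}.$$

This process has the same covariance as

$$G_h(x)=g(x)^{-1/2}\Big\{2^{1/2}\operatorname{Re}\Xi_{b_h}(x)-K*g(x)\int g^{1/2}dW\Big\}. \tag{7}$$

Suprema are over $[0,1]$ unless stated otherwise.

**Lemma 1.** Let $\zeta$ be a centred complex Gaussian process on $[0,1]$ with absolutely continuous paths. If $E|\zeta(x)|^2\le A^2$ and $E|\zeta'(x)|^2\le A^2D^2$ for all $x$, with $D\ge2$, then

$$E\sup|\zeta|\le CA(\log D)^{1/2}.$$

The same bound holds for $\Xi_b$ if $\|b\|\le A$ and $\|(t-\omega)b\|\le AD$ for some real $\omega$.

*Proof.* On a grid of mesh $1/\lceil D^2\rceil$ the expected maximum is at most $CA(\log D)^{1/2}$. By the Cauchy–Schwarz inequality, the oscillation within any cell is at most $D^{-1}(\int_0^1|\zeta'|^2)^{1/2}$. This has expectation at most $A$.

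For the last claim take $\zeta(x)=e^{i\omega x}\Xi_b(x)$. Its derivative is $e^{i\omega x}\Xi_{-i(t-\omega)b}(x)$, and $E|\Xi_b(x)|^2\le\|g\|_\infty\|b\|^2$ for every $b$. ∎

**Lemma 2.** Let $k$ have the BR property. Suppose that, for a fixed $\alpha\in(0,1]$ and some $\omega=\omega(h)$ and $R=R(h)$,

$$\int|t-\omega|^{2\alpha}|b_h(t)|^2dt\le CR^{2\alpha}.$$

Then $R\to\infty$ and $d_h^2\le\{2+o(1)\}\log R$ as $h\to0$.

*Proof.* We may replace $R$ by $\max(R,2)$.

For fixed $h$, $Y_n$ converges weakly to $G_h$ in $C[0,1]$. Indeed, the finite dimensional distributions converge, and the mean squared increments are $O(|x-x'|^2)$ because $K'\in L_2$. Given any $h_j\to0$, build an admissible sequence that stays at each $h_j$ for sufficiently many $n$. Expression (2) then gives $\sup|G_h|-d_h\to0$ in probability as $h\to0$. Consequently

$$d_h\le\{1+o(1)\}E\sup|G_h|. \tag{8}$$

Fix $\epsilon>0$, and let $A\ge1$ be a constant. Write $b_h=\sum_{j\ge0}b_j$. Here $b_0$ is the restriction of $b_h$ to $|t-\omega|\le AR$, and $b_j$ is its restriction to $2^{j-1}AR<|t-\omega|\le2^jAR$. Markov's inequality gives $\|b_j\|\le C(2^jA)^{-\alpha}$ for $j\ge1$. By lemma 1, for $A$ sufficiently large,

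$$\sum_{j\ge1}E\sup|\Xi_{b_j}|\le C\sum_{j\ge1}(2^jA)^{-\alpha}\{\log(2^jAR)\}^{1/2}\le\epsilon(\|g\|_\infty\log R)^{1/2}+C_\epsilon .$$

Now let $\zeta(x)=2^{1/2}e^{i\omega x}\Xi_{b_0}(x)$. Lemma 1 applied to $(t-\omega)b_0$ gives $E\sup|\zeta'|\le C_\epsilon R(\log R)^{1/2}$. Restricting $\zeta$ to a grid of mesh $1/\lceil R\log R\rceil$ therefore changes $E\sup|\zeta|$ by at most $C_\epsilon$.

Since $b_0$ vanishes on $(-\infty,0)$, we have $\int\check b_0^{\,2}=0$. Hence $\operatorname{Re}\{e^{i\theta}\zeta(x)\}$ has variance at most $\|g\|_\infty$ for every real $\theta$. Also $|\zeta|\le(1+\epsilon)\max_\theta\operatorname{Re}(e^{i\theta}\zeta)$, where $\theta$ runs through a finite set that depends only on $\epsilon$. The usual bound for a maximum of normal variables yields

$$E\sup|\zeta|\le(1+2\epsilon)(2\|g\|_\infty\log R)^{1/2}+C_\epsilon .$$

The last term of expression (7) contributes $O(1)$, because $|K*g|\le\|g\|$.

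Finally, take $f$ uniform on a sufficiently long interval $[-L,L]$. Then $\|g\|_\infty\le(1+\epsilon)\min_{[0,1]}g$. Insert the bounds above in inequality (8). As $d_h\to\infty$, we obtain $R\to\infty$, and letting $\epsilon\to0$ gives the second claim. ∎

### A.2. Proof of theorem 1

We omit the subscript $h$ from $\omega_h$, $\chi_h$ and $B_h$, and write $U=U(\omega)$ when no argument is shown. Put $\kappa=B/\omega=\{\chi/(\omega U'(\omega))\}^{1/2}$. Assumption 3(a) gives

$$c/U\le\kappa\le CU^{-\delta/2}.$$

**Lemma 3.** Let $A_h=\varphi(h\omega)e^{V(\omega)}$. There are $\epsilon_h=o(1/\log\omega)$ such that, for small $h$ and all real $q$,

$$\big|A_h^{-1}(a_h1_{(0,\infty)})(\omega+Bq)-e^{-q^2/2}\big|\le\epsilon_h(1+q^2)^{-2}. \tag{9}$$

*Proof.* Let $H(z)=V(Te^z)+\log\varphi(e^z)$ and $\Delta(y)=y-z(y)-\tau$. The function $\Delta$ vanishes at $y_h$ and has derivative $1/\{1+\chi(y)\}$. By assumption 3(b),

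$$H'\{z(y)\}=U(e^{y-\Delta(y)})-U(e^y). \tag{10}$$

So, on $[z(y_0),z(\infty))$, $H$ increases up to $z_h=z(y_h)$ and decreases afterwards. Also $H(z_h)=\log A_h$.

*The central window.* Let $N=U^{\delta/8}$ and $\epsilon_0=U^{-3\delta/8}$. The frequency $t=\omega+Bq$ corresponds to $z=z_h+\log(1+\kappa q)$. For $|q|\le N$ we have $|z-z_h|\le2\kappa N$.

The logarithms of $\chi(y)$, $z'(y)$, $\Delta'(y)$ and $e^yU'(e^y)$ are Lipschitz in $y$, and

$$\frac{\kappa N}{z'(y_h)}=\frac{N(\chi^{1/2}+\chi^{-1/2})}{\{\omega U'(\omega)\}^{1/2}}=O(\epsilon_0).$$

The window $|q|\le N$ therefore corresponds to $|y-y_h|=O(\epsilon_0)$. On it these four functions are constant up to factors $1+O(\epsilon_0)$. In particular $\Delta(y)=\chi^{-1}(z-z_h)\{1+O(\epsilon_0)\}$. The mean value theorem in equation (10) gives

$$H'(z)=-\kappa^{-2}(z-z_h)\{1+O(\epsilon_0)\}.$$

Integrating, and using $\kappa N=O(\epsilon_0)$, we obtain

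$$H(z)-H(z_h)=-\tfrac12q^2\{1+O(\epsilon_0)\},\qquad|q|\le N .$$

On the window, $a_h(t)=e^{H(z)}/\{1+\eta(t)\}$ and $t\ge\omega/2$. This proves inequality (9) there.

*To the left of the window.* Monotonicity of $H$ gives $|a_h(t)|\le CA_he^{-N^2/3}$ for $t\ge Te^{z(y_0)}$. The same bound holds for smaller $t>0$, because there

$$|a_h(t)|\le C\exp\{V(Te^{z(y_0)})\}\le C\exp[H\{z(y_0)\}].$$

In this whole region $|q|\le1/\kappa\le CU$.

*To the right of the window.* Here $\Delta(y)\ge c\kappa N/\chi$, so equation (10) gives

$$-H'\ge U(e^y)\{1-e^{-\lambda_-\Delta(y)}\}\ge c\min\{U,\,N(U/\chi)^{1/2}\}\ge4 .$$

Hence $|a_h(t)|\le CA_he^{-N^2/3}(t/\omega)^{-4}$, whereas $1+q^2\le CU^2(t/\omega)^2$.

Since $N$ grows at least like a power of $\omega$, the factor $e^{-N^2/3}$ absorbs every power of $U$. The term $e^{-q^2/2}$ is likewise negligible for $|q|>N$. This proves inequality (9) outside the window. ∎

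*Proof of part (b).* Lemma 3 gives $\sigma_h^2\asymp A_h^2B$, so $\log\sigma_h=\log A_h+O(\log\omega)$. Since $H'(z_h)=0$, the derivative of $\log A_h$ with respect to $\tau$ is $U(\omega)$. Therefore

$$\log A_h=\text{constant}+\int_{y_0}^{y_h}\frac{U(e^y)}{1+\chi(y)}\,dy .$$

The integral is at most $CU$. Its last unit interval contributes at least $cU/(1+\chi)\ge cU^\delta$, which dominates $\log\omega$. This proves part (b).

In particular $\log\sigma_h\ge\omega^c$. Admissible bandwidths therefore satisfy $\omega\le(\log n)^C$.

**Lemma 4.** Let $B\to\infty$, and let the bandwidths be admissible. Then $c_h(M_n-d_h)$ has the same limit distribution, if any, as

$$c_h\Big(\sup\big|(2/g)^{1/2}\operatorname{Re}\Xi_{b_h}\big|-d_h\Big).$$

*Proof.* We use Yurinskii's coupling in the following form (Pollard, 2002, chapter 10). Let $\xi_1,\dots,\xi_n$ be independent centred vectors in $\mathbb R^p$, let $\epsilon>0$, and put $\beta=p\epsilon^{-3}\sum_iE|\xi_i|^3$. Then, on a suitable probability space, there is a centred normal vector $S$ with the covariance of $\sum_i\xi_i$ such that

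$$P\Big(\Big|\sum_i\xi_i-S\Big|>3\epsilon\Big)\le C\beta(1+|\log\beta|/p).$$

By lemma 3, $\|K'\|\le C\omega$. Hence $\|K\|_\infty^2\le\|K\|\,\|K'\|\le C\omega$. Apply the coupling to $Y_n$ on an equispaced grid of $p\asymp\omega^4$ points, with $\epsilon=1/\omega$. The summands have norm at most $C(p\omega/n)^{1/2}$, so $\beta\le C\omega^{15}n^{-1/2}\to0$.

Both $E\int_0^1Y_n'^2$ and $E\int_0^1G_h'^2$ are $O(\omega^2)$. As in lemma 1, the oscillations of $Y_n$ and $G_h$ between grid points are thus uniformly $O_P(1/\omega)$.

Finally,

$$|K*g|=|E\hat f_n|/\sigma_h\le CT/\sigma_h=O(1/\omega),$$

because $T\le C\omega$ and $\log\sigma_h\ge\omega^c$. All these errors are $o_P(1/c_h)$, since $c_h^2\le2\log\omega$. ∎

**Lemma 5.** If $B\to\infty$, the random variable displayed in lemma 4 converges in law to the distribution $\exp(-e^{-x})$.

*Proof.* Let $b^0(t)=\pi^{-1/4}B^{-1/2}\exp\{-(t-\omega)^2/(2B^2)\}$. Lemma 3 gives

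$$\|b_h-b^0\|\le C\epsilon_h,\qquad\|(t-\omega)(b_h-b^0)\|\le C\epsilon_hB .$$

By lemma 1, replacing $b_h$ by $b^0$ changes the supremum by $O_P(\epsilon_hc_h)=o_P(1/c_h)$.

We have $\check b^0(x)=e^{-i\omega x}p_B(x)$, where $p_B(x)=\pi^{-1/4}B^{1/2}e^{-B^2x^2/2}$. Consider

$$\zeta(x)=\int p_B(x-v)\{g(v)^{1/2}-g(x)^{1/2}\}e^{i\omega v}dW(v).$$

Since $g^{1/2}$ is Lipschitz, $E|\zeta(x)|^2\le CB^{-2}$ and $E|\zeta'(x)|^2\le C$. Lemma 1 gives $\sup|\zeta|=O_P(c_h/B)=o_P(1/c_h)$. It therefore suffices to treat the stationary process

$$2^{1/2}\int p_B(x-v)\cos\{\omega(x-v)\}\,dW(v).$$

Its covariance at lag $x$ is $e^{-B^2x^2/4}\{\cos(\omega x)+e^{-1/\kappa^2}\}$. So it has the law of

$$\xi_1(Bx)\cos(\omega x)+\xi_2(Bx)\sin(\omega x)+e^{-1/(2\kappa^2)}\xi_3(Bx),$$

where the $\xi_j$ are independent stationary Gaussian processes with mean 0 and covariance $e^{-x^2/4}$. The last term is negligible by lemma 1.

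Write $\xi=(\xi_1,\xi_2)$. The sum of the first two terms is at most $|\xi(Bx)|$ in absolute value. Let $x^*$ maximize $|\xi(Bx)|$ on $[0,1]$. Within distance $2\pi/\omega$ of $x^*$ there is an $x\in[0,1]$ for which $(\cos\omega x,\sin\omega x)$ points in the direction of $\xi(Bx^*)$. The supremum of the absolute value of the sum thus differs from $\sup_{[0,B]}|\xi|$ by at most

$$2\pi\kappa\sup_{[0,B]}|\xi'|=O_P(\kappa c_h)=o_P(1/c_h).$$

We now use the limit theorem for $\chi$-processes (Piterbarg, 1994; see also Tan and Hashorva, 2013). Let $\tilde\xi$ have two independent, centred, stationary Gaussian components with covariance $e^{-x^2}$. Suppose that $L,u\to\infty$ with $\pi^{-1/2}Lue^{-u^2/2}\to e^{-x}$. Then

$$P\Big(\sup_{[0,L]}|\tilde\xi|\le u\Big)\to\exp(-e^{-x}).$$

The condition holds for $L=B/2$ and $u=d_h+x/c_h$, which proves the lemma. ∎

*Proof of part (a).* Lemmas 4 and 5 give sufficiency. For necessity, lemma 3 shows that the hypothesis of lemma 2 holds with $\alpha=1$ and $R=B$.

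*Proof of part (c).* Choose a primitive $z$ of $\chi/(1+\chi)$, with $z(\infty)=0$ if $z$ is bounded. Define

$$-\log\varphi(e^{z(y)})=1+\int_{y_0}^yU(e^x)z'(x)\,dx,\qquad y\ge y_0 .$$

Set $\varphi=0$ beyond $e^{z(\infty)}$. Continue $\varphi$ to $[0,e^{z(y_0)}]$ as a $C^3$-function with values in $[0,1]$ that equals 1 near 0. Then assumption 3 holds.

The proof of lemma 3 did not use assumption 2, and it shows that $a_h$ is integrable for small $h$. The same follows for all $h$, since $\int\varphi(u)e^{V(Tu)}du$ increases with $T$.

It remains to check smoothness at a finite edge. There $-\log\varphi\ge cU(e^y)^\delta$, while the first three derivatives of $\log\varphi$ are bounded by powers of $U(e^y)$. So $\varphi$ and its first three derivatives tend to 0. ∎

### A.3. Proof of corollary 1

The function $\sigma_h/(c_hh^s)$ is continuous for small $h$ and tends to $\infty$ as $h\to0$. The bandwidth equation therefore has a solution for large $n$, and $h\to0$. Both $\log c_h$ and $\log(1/h)$ are $o(\log\sigma_h)$. Hence $\log\sigma_h\sim\frac12\log n$, and the sequence is admissible.

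Because the kernel is flat top,

$$\sup|E\hat f_n-f|\le\pi^{-1}\int_{c/h}^\infty|\Phi_f(t)|\,dt=o(h^s)=o(n^{-1/2}\sigma_h/c_h).$$

Replacing $g$ by $\tilde g_n$ changes $M_n$ by $O_P(c_h)\,o_P(c_h^{-2})$. The claim now follows from theorem 1. ∎

### A.4. Proof of theorem 2

Let $k$ be any kernel. Put

$$\Lambda(\tau)=\log\int_0^\infty\varphi(u)^2e^{2V(Tu)}du,$$

so that $\sigma_h^2\asymp Te^{\Lambda(\tau)}$. Let $E_\tau$ denote expectation when $u$ has density $\varphi(u)^2e^{2V(Tu)-\Lambda(\tau)}$ on $(0,\infty)$, and write $t=Tu$. The probability density $|b_h|^2$ is at most a constant times the density of $t$.

Let $m=E_\tau U(t)$. With $\alpha=\min(1,\lambda_-)$, define $\bar\omega$, $r$ and $R$ by

$$U(\bar\omega)=m,\qquad r^2=\operatorname{var}_\tau\{U(t)\}/m^2,\qquad R=\bar\omega(r+r^{1/\alpha}).$$

**Lemma 6.** For large $\tau$ we have $\bar\omega\ge cT$ and

$$\frac{d}{d\tau}\log\bar\omega\ge c\Big\{1+\min(R,\bar\omega)^2\,\frac{U(\bar\omega)}{\bar\omega^2}\Big\}, \tag{11}$$

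$$\log\sigma_h\ge U\{\bar\omega(\tau-1)\}-C. \tag{12}$$

If $k$ has the BR property, then $R\to\infty$. If it has index $\gamma$, then $R\ge T^{\gamma-o(1)}$.

*Proof.* We have $\partial V(Tu)/\partial\tau=U(Tu)$, which increases with $u$. The law of $u$ therefore has a monotone likelihood ratio and increases stochastically with $\tau$. Hence $m\ge cU(cT)$, and so $\bar\omega\ge cT$.

Differentiation under the integral sign gives

$$\Lambda'=2m,\qquad m'=E_\tau\{\ell(t)U(t)\}+2\operatorname{var}_\tau\{U(t)\}\ge\lambda_-m+2r^2m^2 .$$

Thus $m$ increases, and $\Lambda(\tau)\ge\Lambda(0)+2m(\tau-1)$. This proves inequality (12).

Next, $(\log\bar\omega)'=m'/\{\ell(\bar\omega)m\}$. Considering $r\le1$ and $r>1$ separately, we find

$$r\ge\tfrac12\min(1,R/\bar\omega). \tag{13}$$

Together these give inequality (11).

Finally, put $x=|t-\bar\omega|/\bar\omega$ and $D=|U(t)/m-1|$. Since $\ell\ge\alpha$, we have

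$$D\ge|(t/\bar\omega)^\alpha-1|\ge c\min(x,x^\alpha).$$

Thus $x^{2\alpha}\le C(D^{2\alpha}+D^2)$. As $E_\tau D^2=r^2$, Jensen's inequality gives

$$E_\tau|t-\bar\omega|^{2\alpha}\le C\bar\omega^{2\alpha}(r^{2\alpha}+r^2)\le CR^{2\alpha}.$$

Lemma 2 yields the remaining claims. ∎

*Necessity in part (a).* Let $k$ be band limited and have the BR property. Then $t\le CT$ and $\bar\omega\asymp T$. For $0<t\le C\bar\omega$ we have $|U(t)-m|\le Cm|t-\bar\omega|/\bar\omega$, and $U(t)-m$ has the sign of $t-\bar\omega$. Therefore

$$\frac{d}{d\tau}E_\tau u=\frac2T\,E_\tau\big[(t-\bar\omega)\{U(t)-m\}\big]\ge\frac{c\,\bar\omega}{Tm}\,r^2m^2\ge c\,r^2U(T).$$

By inequality (13) and $R\to\infty$, eventually $r\ge c/T$. Since $E_\tau u$ is bounded, $\int^\infty U(T)T^{-2}d\tau<\infty$. This is condition (5).

*Necessity in part (b).* By lemma 6, $y=\log\bar\omega$ tends to $\infty$ and eventually satisfies $y'\ge c\{1+U(e^y)e^{-2y}\}$. Hence

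$$\int^\infty\frac{dy}{1+U(e^y)e^{-2y}}\ge c\int^\infty d\tau=\infty .$$

Substituting $t=e^y$ gives condition (6).

*Sufficiency.* Let $\mu(y)=U(e^y)e^{-2y}+y^{-3}$. Its logarithm is Lipschitz for $y\ge1$. We take $\chi=\mu J$, where $J\to\infty$, $J=O(y)$ and $(\log J)'$ is bounded.

The two-sided bound in assumption 3(a) then holds for some $\delta>0$ and large $y_0$, because $e^{\lambda_-y}\lesssim U(e^y)\lesssim e^{\lambda_+y}$. Also $B_h^2\ge cJ(y_h)\to\infty$ by equation (3). By theorem 1 it only remains to choose $J$ so that the integral conditions hold.

Under condition (5), $I(y)=\int_y^\infty\mu$ is finite, and we take $J=I^{-1/2}$. The required properties follow from $I\ge y^{-2}/2$ and $\mu\le CI$. Moreover $\int_{y_0}^\infty\chi=2I(y_0)^{1/2}<\infty$. This implies $\int^\infty(1+\chi)^{-1}=\infty$ and gives a band-limited kernel.

Under condition (6), $I(y)=1+\int_{y_0}^y(1+\mu)^{-1}$ tends to $\infty$, and we take $J=I^{1/2}$. The required properties follow from $I\ge1$ and $0<I'\le1$. Moreover

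$$\int^\infty(1+\chi)^{-1}\ge\int^\infty I'I^{-1/2}=\infty .\qquad∎$$

### A.5. Proof of theorem 3

**Lemma 7.** Let $k$ have the BR property.

(a) In case (I), if $k$ has index $\gamma>0$, then $\log\sigma_h\ge T^{\lambda\max(1,\theta)-o(1)}$, where $\theta=2\gamma/(2-\lambda)$.

(b) In case (II), $\log\log\sigma_h/\log T\to\infty$. If $k$ has index $\gamma>0$, then $\log\log\sigma_h\ge T^{2\gamma-o(1)}$.

*Proof.* (a) Suppose that $\bar\omega(\tau)\le T^{\theta-\epsilon}$ for some $\epsilon>0$ and arbitrarily large $\tau$. On $[\tau-1,\tau]$ we then have $cT\le\bar\omega\le T^{\theta-\epsilon}$ and $R\ge T^{\gamma-o(1)}$. On that interval, inequality (11) gives

$$(\log\bar\omega)'\ge\min\{T^{(2-\lambda)\epsilon-o(1)},\,T^{\lambda-o(1)}\}.$$

So $\log\bar\omega(\tau)$ exceeds a positive power of $T$, which contradicts $\log\bar\omega(\tau)\le\theta\tau$. Together with $\bar\omega\ge cT$, this proves $\bar\omega\ge T^{\max(1,\theta)-o(1)}$. Now apply inequality (12).

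(b) Here inequality (11) gives $(\log\bar\omega)'\ge c\min(R,\bar\omega)^2\to\infty$. Hence $\log\bar\omega/\tau\to\infty$. If $k$ has index $\gamma$, it follows that $\min(R,\bar\omega)\ge T^{\gamma-o(1)}$. Integration over $[\tau-1,\tau]$ then gives $\log\bar\omega\ge T^{2\gamma-o(1)}$. Both claims follow from inequality (12). ∎

*Proof of part (a).* Let $f$ be the mixture of normal densities with

$$\Phi_f(t)=c\sum_{j\ge1}j^{-2}2^{-j(s+1)}\exp(-4^{-j}t^2).$$

Then $f\in\mathcal F_s$ and $g>0$ everywhere. Also $\Phi_f(t)\ge ct^{-s-1}(\log t)^{-2}$ for $t\ge2$.

The function $1-\varphi$ is non-negative. Since $\varphi$ is integrable, $1-\varphi$ has a positive integral over some interval $[1,A]$. Therefore

$$f(0)-E\hat f_n(0)=\frac1\pi\int_0^\infty\{1-\varphi(ht)\}\Phi_f(t)\,dt\ge\frac{c\,h^s}{\log^2(1/h)} .$$

The standard deviation of $\hat f_n(0)$ is at most $\|g\|_\infty^{1/2}n^{-1/2}\sigma_h=o(v_n)$. Coverage at the point 0 with probability bounded away from 0 thus requires

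$$v_n\ge c\,h^s/\log^2(1/h). \tag{14}$$

For those $n$ with $\sigma_h>n^{1/2}$ we have $v_n\ge z_n$, and there is nothing to prove. For the other $n$, lemma 7 gives $h\ge\rho_n(\gamma)^{1+o(1)}$ if $k$ has index $\gamma$. In case (II) it also gives $h\ge(\log n)^{-o(1)}$, with or without an index. Inserting these bounds in inequality (14) completes the proof.

*Proof of part (b).* We apply theorem 1, part (c), with a suitable $\chi$ and large $y_0$. Recall that $d\tau/dy=1/(1+\chi)$ and $B^2\asymp\chi\omega^2/U(\omega)$.

In case (I) let $\theta=2\gamma/(2-\lambda)$, and take

$$\chi(y)=\begin{cases}\theta-1&\text{if }\theta>1,\\ y^{-2}&\text{if }\theta=1,\\ \exp\{-(2-\lambda-2\gamma)y\}&\text{if }\theta<1.\end{cases}$$

Assumption 3(a) holds for each choice. For the last one this uses $2-\lambda-2\gamma<\lambda$, i.e. $\gamma>1-\lambda$. We find

$$\omega\asymp T^{\max(1,\theta)},\qquad B=T^{\gamma+o(1)},\qquad\log\sigma_h=T^{\lambda\max(1,\theta)+o(1)},$$

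where the last relation comes from theorem 1, part (b).

In case (II) take $\chi(y)=2\gamma y$. Then $\tau=(2\gamma)^{-1}\log y+O(1)$, so

$$B^2\asymp y\asymp T^{2\gamma},\qquad\log\log\sigma_h\asymp y\asymp T^{2\gamma}.$$

In both cases the kernel has the BR property with index $\gamma$, and $c_h^2\asymp\log T$. The bandwidth of corollary 1 satisfies $\log\sigma_h\sim\frac12\log n$, which gives $h=\rho_n(\gamma)^{1+o(1)}$. The width of band (4) is therefore of order $c_h^2h^s=\rho_n(\gamma)^{s+o(1)}$. ∎
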